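\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,booktabs,graphicx,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\primaldual}{\mathsf{primaldual}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fw}{\textnormal{\texttt{FW}}}
\DeclareMathOperator{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Open-Loop Step-Sizes for Optimal Convergence Rates of the Frank-Wolfe Algorithm under Strong and Weak Growth}
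\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With line-search, the Frank-Wolfe algorithm (\fw) converges at rate $\cO(t^{-1/(1-r)})$ under a strong or a weak growth property with exponent $r\in[0,1[$. For the log-adaptive open-loop step-size, Wirth, Pe\~na, and Pokutta proved this rate up to polylogarithmic factors under strong growth. Under weak growth, their guarantee stalls at $t^{-2}$.

We remove both losses. First, the $t^{-2}$ barrier disappears if \fw{} stops when it finds an exact minimizer: for $r\ge 1/2$, weak growth alone gives the same suboptimality rate as strong growth. Second, a single explicit open-loop step-size attains $\cO(t^{-1/(1-r)})$, with no logarithmic factor, for all $r$ at once and under either property. The point it returns after $t$ iterations is an iterate whose index is fixed in advance.

We also prove matching lower bounds. No step-size rule improves the exponent in the worst case. The log-adaptive step-size has rate exactly $(\log(t)/t)^{1/(1-r)}$ on a planar instance. Finally, for non-decreasing $\omega$, an open-loop step-size can guarantee $\cO(\omega(t)\,t^{-1/(1-r)})$ at every iterate and for every $r$ if and only if $\omega$ is unbounded.
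\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq.opt}\tag{OPT}
\min_{\xx\in\cC} f(\xx)
\end{equation}
of minimizing a differentiable convex function $f$ over a compact convex set $\cC\subseteq\R^n$. The \emph{Frank-Wolfe algorithm} (\fw) \cite{FW56,LP66}, stated as Algorithm~\ref{alg:fw}, approaches \eqref{eq.opt} through a sequence of linear minimizations over $\cC$; see \cite{Braun25} for variants and applications. Its step-size is \emph{open-loop} \cite{DH78} if the whole sequence $(\eta_t)_{t\in\N}$ is fixed without reference to the instance. Such a step-size needs no function values and no problem parameters.

Algorithm~\ref{alg:fw} includes one convention about ties. If the current iterate solves the linear subproblem, which happens exactly when it solves \eqref{eq.opt}, then the algorithm stays there. This is the usual stopping test with tolerance zero.

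\begin{algorithm}[t]
\caption{Frank-Wolfe algorithm (\fw)}\label{alg:fw}
\begin{algorithmic}
\State \textbf{Input:} $\xx^{(0)}\in\cC$ and step-sizes $\eta_t\in[0,1]$.
\For{$t=0,1,2,\dots$}
\State choose $\vv^{(t)}\in\argmin_{\vv\in\cC}\langle\nabla f(\xx^{(t)}),\vv\rangle$, taking $\vv^{(t)}=\xx^{(t)}$ if $\xx^{(t)}$ lies in this set
\State $\xx^{(t+1)}\gets\xx^{(t)}+\eta_t(\vv^{(t)}-\xx^{(t)})$
\EndFor
\end{algorithmic}
\end{algorithm}

Pe\~na \cite{Pena23} described the convergence of \fw{} by two affine-invariant conditions, the strong and the weak $(M,r)$-growth property. For $r\in[0,1[$ we write throughout
\[
p:=\frac{1}{1-r}.
\]
Under either property, \fw{} with line-search converges at rate $\cO(t^{-p})$, and linearly if $r=1$. Building on \cite{WKP23}, Wirth, Pe\~na, and Pokutta \cite{WPP25a} proved that $\eta_t=\frac{\ell}{t+\ell}$ attains $\cO(t^{-\ell+\epsilon}+t^{-p})$ under strong growth, so that a good choice of $\ell$ depends on $r$. To avoid this dependence, the same authors \cite{WPP25b} studied \emph{adaptive open-loop step-sizes}
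\begin{equation}\label{eq.adaptive}
\eta_t=\frac{g(t)}{t+g(t)},\qquad g\colon\N\to\R_{\ge2},
\end{equation}
under two assumptions: (A1) $g$ is non-decreasing, and (A2) $(\eta_t)$ is non-increasing. For the \emph{log-adaptive} choice $g(t)=2+\log(t+1)$, which originates in \cite{Pok24}, they state the rate $\cO((\log^2(t)/t)^p)$ under strong growth \cite[Theorem~3.2]{WPP25b}. Under weak growth and bounded curvature they obtain $\tilde\cO(t^{-p}+t^{-2})$ \cite[Theorem~4.1]{WPP25b}, where $\tilde\cO$ hides polylogarithmic factors. The term $t^{-2}$ is also present in \cite[Theorem~4.1]{WPP25a}.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{@{}lllll@{}}
\toprule
Growth setting & Log-adaptive, in \cite{WPP25b} & Log-adaptive, here & Sweep, here & Theorem\\
\midrule
Strong $(M,1)$ & $\cO(t^{-k})$ for all $k$ & $\cO(t^{-2-\log(t)/2})$ & $\exp(-\Omega(t))$ & \ref{thm:one}\\
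Strong $(M,r)$ & $\cO((\log^2(t)/t)^p)$ & $\cO((\log(t)/t)^p)$ & $\cO(t^{-p})$ & \ref{thm:strong}\\
Weak $(M,r)$, $r\le1/2$ & $\cO((\log^2(t)/t)^p)$ & $\cO((\log(t)/t)^p)$ & $\cO(t^{-p})$ & \ref{thm:weak}\\
Weak $(M,r)$, $r>1/2$ & $\tilde\cO(t^{-2})$ & $\cO((\log(t)/t)^p)$ & $\cO(t^{-p})$ & \ref{thm:weak}\\
\bottomrule
\end{tabular}}
\caption{Open-loop rates for \fw, with $r\in[0,1[$ and $p=1/(1-r)$. The strong growth rows bound $\primaldual$ and the weak growth rows bound $\subopt$. Log-adaptive rates concern $\xx^{(t)}$; sweep rates concern the latest checkpoint $\xx^{(\tau(t))}$. Under weak growth, bounded curvature is assumed for all $r$ in \cite{WPP25b} and only for $r<1/2$ here.}
\label{table:results}
\end{table}

Open-loop guarantees thus trail line-search by a polylogarithmic factor under strong growth and by a power of $t$ under weak growth with $r>1/2$. Our aim is to determine which of these losses are real. The answers are collected in Table~\ref{table:results} and described next.

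\begin{enumerate}
\item \textbf{No $t^{-2}$ barrier.} For $r\ge1/2$, our strong growth bounds hold for the suboptimality gap under weak growth alone, with the same explicit constants (Theorem~\ref{thm:weak}). For $r>1/2$, this raises the exponent in \cite{WPP25a,WPP25b} from $2$ to $p$, for the step-sizes studied there.

\item \textbf{No logarithmic factors.} For $N\in\N_{\ge1}$, the \emph{$N$-sweep} is the list of the $2N$ numbers
\begin{equation}\label{eq.sweep}
\frac jN\quad\text{and}\quad\min\Big\{1,\frac{N}{j^2}\Big\},\qquad j=1,\dots,N,
\end{equation}
taken with multiplicity and sorted in non-increasing order. The \emph{sweep step-size} runs through the $N$-sweeps for $N=1,2,4,8,\dots$ in turn. The $N$-sweep ends with the iterate of index $4N-2$, which we call a \emph{checkpoint}. For $t\ge2$, let $\tau(t)$ be the largest checkpoint not exceeding $t$. Then $\xx^{(\tau(t))}$ attains the line-search rate $\cO(t^{-p})$ for every $r\in[0,1[$ (Theorems~\ref{thm:strong} and~\ref{thm:weak}). As a by-product, it converges linearly for $r=1$.

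\item \textbf{Lower bounds.} The log-adaptive rate $(\log(t)/t)^p$ is exact for $r\in\,]0,1[$ (Theorem~\ref{thm:plane}), and no step-size rule has a worst-case rate better than $t^{-p}$ (Theorem~\ref{thm:any}). Checkpoints cannot be dispensed with: a worst-case guarantee that covers every iterate and every $r$ must lose an unbounded factor, although this factor may grow arbitrarily slowly (Theorem~\ref{thm:price}).
\end{enumerate}

Other recent work on \fw{} is complementary. Pokutta \cite{Pok26} proves accelerated rates under a local sharpness condition on $\cC$, with exponents up to $2$ for open-loop step-sizes. Zhao \cite{Zhao26} obtains duality gap rates under weak growth, in particular for line-search. Lower bounds on curved sets appear in \cite{GL26,Hal26a,Hal26b}. Of these, \cite{Hal26b} is closest to Theorem~\ref{thm:plane}, since it also follows a planar trajectory with one coordinate of alternating sign. It treats line-search and short-step at a minimizer with zero gradient, whereas we treat open-loop step-sizes and a non-vanishing gradient. Our other lower bounds adapt the simplex instance of Jaggi \cite{Jaggi13} and Lan \cite{Lan13}. Decaying and restarted schedules are well known in stochastic optimization \cite{Ge19,Jain19,LH17}, and a separation between the last iterate and a predetermined earlier one is known for gradient-norm minimization \cite{VG26}.

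Section~\ref{sec.blueprint} fixes notation and isolates the recursion behind the upper bounds. Sections~\ref{sec.strong} and~\ref{sec.weak} treat strong and weak growth, respectively. Section~\ref{sec.lower} contains the lower bounds, and Section~\ref{sec.discussion} lists what remains open.

\section{Framework and Convergence Blueprint}\label{sec.blueprint}

\subsection{Preliminaries}

We write $\N=\{0,1,\dots\}$. The set $\cC\subseteq\R^n$ is always compact and convex, and $f$ is convex and differentiable on an open convex set containing $\cC$. For $\xx,\yy\in\cC$, put
\begin{gather*}
D_f(\yy,\xx):=f(\yy)-f(\xx)-\langle\nabla f(\xx),\yy-\xx\rangle,\\
\subopt(\xx):=f(\xx)-\min_{\cC}f,\qquad
\gap(\xx):=\max_{\vv\in\cC}\langle\nabla f(\xx),\xx-\vv\rangle.
\end{gather*}
A maximizer $\vv$ in the last expression is called an \emph{oracle answer} at $\xx$. Convexity gives $\subopt(\xx)\le\gap(\xx)$, and the two quantities vanish at the same points. For an oracle answer $\vv$ at $\xx$ and $\eta\in[0,1]$, the definitions give
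\begin{equation}\label{eq.identity}
f(\xx+\eta(\vv-\xx))=f(\xx)-\eta\,\gap(\xx)+D_f(\xx+\eta(\vv-\xx),\xx).
\end{equation}

Let $M>0$ and $r\in[0,1]$. Following \cite{Pena23,WPP25a}, the pair $(\cC,f)$ has the \emph{strong $(M,r)$-growth property} if
\begin{equation}\label{eq.strong}
D_f(\xx+\eta(\vv-\xx),\xx)\le\frac{M\eta^2}{2}\gap(\xx)^r,
\end{equation}
and the \emph{weak $(M,r)$-growth property} if
\begin{equation}\label{eq.weak}
D_f(\xx+\eta(\vv-\xx),\xx)\cdot\subopt(\xx)^{1-r}\le\frac{M\eta^2}{2}\gap(\xx),
\end{equation}
in both cases for all $\xx\in\cC$, all oracle answers $\vv$ at $\xx$, and all $\eta\in[0,1]$. Here $0^0=1$. The strong property implies the weak one, and they coincide for $r=1$. By \emph{bounded curvature} we mean strong growth with $r=0$.

Along a run of Algorithm~\ref{alg:fw}, let $\subopt_t:=\subopt(\xx^{(t)})$, $\gap_t:=\gap(\xx^{(t)})$, and
\[
\primaldual_t:=f(\xx^{(t)})-\max_{0\le i\le t}\big(f(\xx^{(i)})-\gap_i\big).
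\]
Every term in this maximum is a lower bound on $\min_\cC f$, so $\subopt_t\le\primaldual_t\le\gap_t$. The maximum is non-decreasing in $t$, so \eqref{eq.identity} yields
\begin{equation}\label{eq.pd}
\primaldual_{t+1}\le\primaldual_t-\eta_t\gap_t+D_f(\xx^{(t+1)},\xx^{(t)}).
\end{equation}

\subsection{Blueprint for the upper bounds}

The proofs in \cite{WPP25a,WPP25b} distinguish iterations in which the error is large relative to the step-size, and therefore contracts, from those in which it is already small. We retain this distinction and record it in a form that makes sense for arbitrary step-sizes. Let $\delta\in\,]0,1/2]$, $B>0$, and $p\ge1$. A non-negative sequence $(E_t)_{t\in\N}$ satisfies the \emph{$(\delta,B,p)$-recursion} if
\begin{equation}\label{eq.rec}
E_{t+1}\le\max\big\{(1-(1-\delta)\eta_t)E_t,\;B\eta_t^{\,p}\big\}\qquad\text{for all }t\in\N.
\end{equation}
Such a sequence never exceeds $\max\{E_0,B\}$. For $r<1$, our upper bounds have two ingredients.
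\begin{enumerate}
\item The growth property implies \eqref{eq.rec} for every step-size sequence. Under weak growth, this rests on a new bound for steps that are too long (Lemma~\ref{lem:overshoot}).
\item The recursion \eqref{eq.rec} implies a rate, for adaptive step-sizes (Lemma~\ref{lem:adaptive}) and for the sweep step-size (Lemma~\ref{lem:sweep}).
\end{enumerate}

\section{Strong growth setting}\label{sec.strong}

We begin with the second ingredient. The first lemma is a variant of the cumulative-product argument of \cite{WPP25b} that does not need A2.

\begin{lemma}[Adaptive step-sizes]\label{lem:adaptive}
Let $\eta_t$ be given by \eqref{eq.adaptive} with $g$ satisfying A1, and let $(E_t)$ satisfy the $(\delta,B,p)$-recursion. Let $S\in\N_{\ge1}$, $\gamma:=(1-\delta)g(S)$, and $k:=\min\{\gamma,p\}$. Then, for all $t\ge S$,
\begin{equation}\label{eq.adaptive_rate}
E_t\le\max\Big\{E_S\Big(\frac{\eta_{t-1}}{\eta_{S-1}}\Big)^{\gamma},\;B\eta_{t-1}^{\,k}\Big\}.
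\end{equation}
\end{lemma}

\begin{proof}
For $t\ge1$, A1 gives $\eta_{t-1}\le\frac{g(t)}{t-1+g(t)}$. Hence
\begin{equation}\label{eq.ratio}
\eta_{t-1}\le\frac{g(t)}{t}\qquad\text{and}\qquad\frac{\eta_t}{\eta_{t-1}}\ge1-\frac{1}{t+g(t)}.
\end{equation}
Note that $1\le k\le\gamma$. For $t\ge S$ and $j\in\{k,\gamma\}$, Bernoulli's inequality and $j\le(1-\delta)g(t)$ imply
\[
\Big(\frac{\eta_t}{\eta_{t-1}}\Big)^j\ge1-\frac{j}{t+g(t)}\ge1-(1-\delta)\eta_t.
\]
So multiplying either term of the maximum in \eqref{eq.adaptive_rate} by $1-(1-\delta)\eta_t$ gives at most the corresponding term for $t+1$. Also, $B\eta_t^p\le B\eta_t^k$. Since \eqref{eq.adaptive_rate} is trivial for $t=S$, it follows from \eqref{eq.rec} by induction.
\end{proof}

The sweep is designed so that a step of any length $\theta$ is followed by enough shorter steps to undo its effect.

\begin{lemma}[Cumulative sums of a sweep]\label{lem:sums}
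The entries of the $N$-sweep sum to at least $N/2$. For $\theta\in\,]0,1]$,
\begin{enumerate}
\item[(a)] the entries that are less than $\theta$ sum to at least $\frac12\sqrt{N\theta}-1$;
\item[(b)] the entries that are at most $\theta$ sum to at least $\frac12(N\theta^2-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries $j/N$ alone sum to $(N+1)/2$.

For (a), let $J:=\lfloor\sqrt{N/\theta}\rfloor+1\le2\sqrt{N/\theta}$. Then $N/j^2<\theta$ for all $j\ge J$. If $J\le N$, then
\[
\sum_{j=J}^N\frac{N}{j^2}\ge N\sum_{j=J}^N\Big(\frac1j-\frac1{j+1}\Big)\ge\frac NJ-1\ge\frac{\sqrt{N\theta}}2-1.
\]
If $J>N$, then $\frac12\sqrt{N\theta}-1\le N/J-1<0$ and there is nothing to prove.

For (b), let $J:=\lfloor N\theta\rfloor$. The entries $j/N$ with $j\le J$ sum to $\frac{J(J+1)}{2N}\ge\frac{(N\theta-1)\theta}{2}\ge\frac{N\theta^2-1}{2}$.
\end{proof}

\begin{lemma}[Sweep step-size]\label{lem:sweep}
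Let $(\eta_t)$ be the sweep step-size and let $(E_t)$ satisfy the $(\frac12,B,p)$-recursion. Then, for all $t\ge2$,
\begin{equation}\label{eq.sweep_rate}
E_{\tau(t)}\le\max\Big\{\max\{E_0,B\}\exp\Big(-\frac t{32}\Big),\;2B\Big(\frac{72p^2}{t}\Big)^p\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau(t)=4N-2$. The next checkpoint is $8N-2$, so $N>t/8$. The $N$-sweep consists of $\eta_a,\dots,\eta_{b-1}$, where $a=2N-2$ and $b=4N-2$. Unrolling \eqref{eq.rec} and using $1-u\le\exp(-u)$ gives
\[
E_b\le\max\Big\{E_a\exp\Big(-\frac12\sum_{i=a}^{b-1}\eta_i\Big),\;
\max_{a\le j<b}B\eta_j^p\exp\Big(-\frac12\sum_{i=j+1}^{b-1}\eta_i\Big)\Big\}.
\]
By Lemma~\ref{lem:sums}, the first term is at most $\max\{E_0,B\}\exp(-N/4)$.

For the second term, fix $j$ and let $u:=\sqrt{N\eta_j}$. The sweep is sorted, so every entry less than $\eta_j$ comes after position $j$. Lemma~\ref{lem:sums}(a) therefore gives
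\[
B\eta_j^p\exp\Big(-\frac12\sum_{i=j+1}^{b-1}\eta_i\Big)
\le\frac{\sqrt e\,B}{N^p}\,u^{2p}\exp\Big(-\frac u4\Big)
\le\frac{\sqrt e\,B}{N^p}\Big(\frac{8p}{e}\Big)^{2p}
\le2B\Big(\frac{9p^2}{N}\Big)^p,
\]
because $u^{2p}\exp(-u/4)$ is largest at $u=8p$. It remains to use $N>t/8$.
\end{proof}

We can now state the main result for strong growth.

\begin{theorem}[Strong $(M,r)$-growth]\label{thm:strong}
Suppose that $(\cC,f)$ has the strong $(M,r)$-growth property with $M>0$ and $r\in[0,1[$.
\begin{enumerate}
\item[(a)] Let $\eta_t=\frac{g(t)}{t+g(t)}$ with $g$ satisfying A1. Let $S\in\N_{\ge1}$, $\delta\in\,]0,1/2]$, $\gamma:=(1-\delta)g(S)$, and $k:=\min\{\gamma,p\}$. Then, for all $t\ge S$,
\[
\primaldual_t\le\max\Big\{\primaldual_S\Big(\frac{\eta_{t-1}}{\eta_{S-1}}\Big)^{\gamma},\;\Big(\frac{M}{2\delta}\Big)^p\eta_{t-1}^{\,k}\Big\}.
\]
In particular, $\primaldual_t=\cO((g(t)/t)^p)$ whenever $\sup g>p$.
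\item[(b)] For the sweep step-size and all $t\ge2$,
\[
\primaldual_{\tau(t)}\le\max\Big\{\max\{\gap_0,M^p\}\exp\Big(-\frac t{32}\Big),\;2\Big(\frac{72p^2M}{t}\Big)^p\Big\}=\cO(t^{-p}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We check that $\primaldual_t$ satisfies the $(\delta,B,p)$-recursion with $B=(M/(2\delta))^p$. Let $\theta:=B\eta_t^p$, so that $M\eta_t/2=\delta\theta^{1-r}$. By \eqref{eq.pd} and \eqref{eq.strong},
\[
\primaldual_{t+1}\le\primaldual_t-\eta_t\gap_t+\delta\eta_t\theta^{1-r}\gap_t^r.
\]
There are two cases, and both use $\primaldual_t\le\gap_t$.
\begin{enumerate}
\item If $\gap_t\ge\theta$, then $\theta^{1-r}\gap_t^r\le\gap_t$. Thus
\[
\primaldual_{t+1}\le\primaldual_t-(1-\delta)\eta_t\gap_t\le(1-(1-\delta)\eta_t)\,\primaldual_t.
\]
\item If $\gap_t<\theta$, then $\primaldual_{t+1}\le(1-\eta_t)\gap_t+\delta\eta_t\theta\le\theta$.
\end{enumerate}
The bound in (a) now follows from Lemma~\ref{lem:adaptive}. If $\sup g>p$, choose $S$ and $\delta$ with $\gamma\ge p$, and use $\eta_{t-1}^\gamma\le\eta_{t-1}^p\le(g(t)/t)^p$ from \eqref{eq.ratio}. Part (b) is Lemma~\ref{lem:sweep} with $B=M^p$ and $E_0=\gap_0$.
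\end{proof}

Part (a) is a modest sharpening of \cite[Theorem~3.2]{WPP25b}. For the log-adaptive step-size, the rate $\cO((\log(t)/t)^p)$ can also be extracted from that theorem by letting its parameters $S$ and $\epsilon$ depend on $t$. Part (b) is different in kind, since Theorem~\ref{thm:plane} below shows that the remaining logarithm is really incurred by the log-adaptive step-size.

The same two step-sizes also cover the endpoint $r=1$.

\begin{theorem}[Strong $(M,1)$-growth]\label{thm:one}
Suppose that $(\cC,f)$ has the strong $(M,1)$-growth property with $M\ge1$, and let $\Gamma:=\max_{\xx\in\cC}\gap(\xx)$.
\begin{enumerate}
\item[(a)] For the log-adaptive step-size, $\primaldual_t=\cO(t^{-2-\log(t)/2})$.
\item[(b)] For the sweep step-size and all $t\ge2$, $\primaldual_{\tau(t)}\le2\Gamma\exp\big(-\frac{t}{32M^2}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The gradient of $f$ is continuous, so $\Gamma<\infty$. Whenever $\eta_i\le1/M$, \eqref{eq.pd} and \eqref{eq.strong} give
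\begin{equation}\label{eq.one}
\primaldual_{i+1}\le\Big(1-\eta_i+\frac{M\eta_i^2}2\Big)\primaldual_i\le\exp\Big(-\frac{\eta_i}2\Big)\primaldual_i.
\end{equation}
For (a), the first inequality in \eqref{eq.one} applies for all large $i$. Since $\sum_i\eta_i^2<\infty$, it gives $\primaldual_t=\cO(\exp(-\sum_{i<t}\eta_i))$. Moreover, $\eta_i$ differs from $\frac{2+\log(i+1)}{i+1}$ by a summable sequence, so $\sum_{i<t}\eta_i=2\log t+\frac12\log^2t+\cO(1)$.

For (b), write $\tau(t)=4N-2$ with $N>t/8$. The entries that are at most $1/M$ form a final segment of the $N$-sweep. When this segment begins, $\primaldual$ is at most $\Gamma$. Thus \eqref{eq.one} and Lemma~\ref{lem:sums}(b) give $\primaldual_{\tau(t)}\le\Gamma\exp(\frac14-\frac{N}{4M^2})$.
\end{proof}

\section{Weak growth setting}\label{sec.weak}

The term $t^{-2}$ enters the proofs in \cite{WPP25a,WPP25b} at one place. When $\subopt_t$ is small, the increase caused by the next step is estimated by bounded curvature, at a cost of order $\eta_t^2$. We use weak growth for this step as well. A large increase would require a large $\gap_t$, and then a shorter step in the same direction would lead below the optimal value.

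\begin{lemma}[Overshoot bound]\label{lem:overshoot}
Suppose that $(\cC,f)$ has the weak $(M,r)$-growth property with $r\in[1/2,1[$. Let $\xx\in\cC$ satisfy $\subopt(\xx)>0$, and let $\vv$ be an oracle answer at $\xx$. Then, for all $\eta\in[0,1]$,
\[
\subopt(\xx+\eta(\vv-\xx))\le\max\{\subopt(\xx),\,(M\eta)^p\}.
\]
\end{lemma}

\begin{proof}
Let $h:=\subopt(\xx)$, $G:=\gap(\xx)$, and $\kappa:=Mh^{r-1}$. By \eqref{eq.identity} and \eqref{eq.weak},
\begin{equation}\label{eq.model}
\subopt(\xx+u(\vv-\xx))\le h-uG\Big(1-\frac{\kappa u}2\Big)\qquad\text{for all }u\in[0,1].
\end{equation}
Let $z:=\kappa\eta$. If $z\le2$, then \eqref{eq.model} with $u=\eta$ gives the bound $h$.

Suppose that $z>2$. Then $1/\kappa<\eta\le1$, so $u=1/\kappa$ is allowed in \eqref{eq.model}. The left-hand side is non-negative, and hence $G\le2\kappa h$. Inserting this into \eqref{eq.model} with $u=\eta$ gives
\[
\subopt(\xx+\eta(\vv-\xx))\le h+2zh\Big(\frac z2-1\Big)=h(z-1)^2\le hz^p.
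\]
The last step uses $z>2$ and $p\ge2$. Finally, $(r-1)p=-1$, so $hz^p=(M\eta)^p$.
\end{proof}

The estimate $G\le2\kappa h$ comes from the progress inequality that is standard in analyses of line-search, see \cite{Pena23,Zhao26}. Its use here is to control an open-loop step that is too long.

\begin{theorem}[Weak $(M,r)$-growth]\label{thm:weak}
Suppose that $(\cC,f)$ has the weak $(M,r)$-growth property with $M>0$ and $r\in[0,1[$. If $r\ge1/2$, set $M_0:=0$. If $r<1/2$, suppose in addition that the strong $(M_0,0)$-growth property holds for some $M_0>0$. For $\delta\in\,]0,1/2]$, let
\[
B_\delta:=\Big(\frac{M}{2\delta}\Big)^p+\frac{M_0}{2}.
\]
\begin{enumerate}
\item[(a)] Let $\eta_t=\frac{g(t)}{t+g(t)}$ with $g$ satisfying A1. Let $S\in\N_{\ge1}$, $\gamma:=(1-\delta)g(S)$, and $k:=\min\{\gamma,p\}$. Then, for all $t\ge S$,
\[
\subopt_t\le\max\Big\{\subopt_S\Big(\frac{\eta_{t-1}}{\eta_{S-1}}\Big)^{\gamma},\;B_\delta\,\eta_{t-1}^{\,k}\Big\}.
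\]
In particular, $\subopt_t=\cO((g(t)/t)^p)$ whenever $\sup g>p$. This rate is $\cO(t^{-p})$ for $\eta_t=\frac{\ell}{t+\ell}$ with $\ell\ge2$ and $\ell>p$, and $\cO((\log(t)/t)^p)$ for the log-adaptive step-size.
\item[(b)] For the sweep step-size and all $t\ge2$,
\[
\subopt_{\tau(t)}\le\max\Big\{\max\{\subopt_0,B_{1/2}\}\exp\Big(-\frac t{32}\Big),\;2B_{1/2}\Big(\frac{72p^2}{t}\Big)^p\Big\}=\cO(t^{-p}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:adaptive} and~\ref{lem:sweep}, it suffices to show that $\subopt_t$ satisfies the $(\delta,B_\delta,p)$-recursion. If $\subopt_t=0$, then $\vv^{(t)}=\xx^{(t)}$ and $\subopt_{t+1}=0$. Assume therefore that $\subopt_t>0$, and let $\theta:=(M\eta_t/(2\delta))^p$.
\begin{enumerate}
\item Suppose that $\subopt_t\ge\theta$. Then $M\eta_t\subopt_t^{r-1}\le2\delta$, so \eqref{eq.identity} and \eqref{eq.weak} give
\[
\subopt_{t+1}\le\subopt_t-(1-\delta)\eta_t\gap_t\le(1-(1-\delta)\eta_t)\,\subopt_t.
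\]
\item Suppose that $\subopt_t<\theta$.
\begin{enumerate}
\item If $r\ge1/2$, then Lemma~\ref{lem:overshoot} and $2\delta\le1$ give
\[
\subopt_{t+1}\le\max\{\theta,(M\eta_t)^p\}=\theta=B_\delta\eta_t^p.
\]
\item If $r<1/2$, then $p<2$. Bounded curvature and \eqref{eq.identity} give
\[
\subopt_{t+1}\le\theta+\frac{M_0\eta_t^2}2\le B_\delta\eta_t^p.
\]
\end{enumerate}
\end{enumerate}
In every case \eqref{eq.rec} holds.
\end{proof}

\begin{remark}[Ties at minimizers]
The tie convention of Algorithm~\ref{alg:fw} is needed in Theorem~\ref{thm:weak}, because \eqref{eq.weak} says nothing at a minimizer. The function $f(x)=x^2$ on $[0,1]$ has the weak $(1,r)$-growth property for every $r<1$. Starting at $0$, an oracle free to answer $0$ for $t$ iterations and then $1$ would produce $\subopt_{t+1}=\eta_t^2$. Theorem~\ref{thm:weak} shows that abandoning an exact solution in this way is the only source of the term $t^{-2}$.
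\end{remark}

The familiar sufficient condition for weak growth, a H\"olderian error bound on a uniformly convex set, gives only $r\le1/2$. The next example shows that weak growth with $r>1/2$ occurs, and that Theorem~\ref{thm:weak} then goes beyond what strong growth can certify.

\begin{example}\label{ex:gap}
Let $\cC=\{(y,a):y^2\le a\le1\}$ and $f(y,a)=\frac27|y|^{7/2}+\frac14a^2$. The minimizer is the origin. Consider $\xx=(y,a)\in\cC$ with $a>0$ and, by symmetry, $y\ge0$. The unique oracle answer is $\vv=(-w,w^2)$ with $w=y^{5/2}/a\le a^{1/4}\le1$, and
\[
\gap(\xx)=y^{7/2}+\tfrac12a^2+\tfrac12aw^2,\qquad\subopt(\xx)\le a^{7/4}\le1.
\]
Bounding the Hessian of $f$ on the segment from $\xx$ to $\vv$ gives, for $\eta\in\,]0,1]$,
\[
\frac{2}{\eta^2}D_f(\xx+\eta(\vv-\xx),\xx)\le\tfrac52\max\{y,w\}^{3/2}(y+w)^2+\tfrac12(a-w^2)^2\le10\,\gap(\xx)+11w^{7/2}.
\]
Moreover, $w^{7/2}\subopt(\xx)^{5/14}\le w^2a^{3/8}a^{5/8}\le2\,\gap(\xx)$. Thus the weak $(32,9/14)$-growth property holds.

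On the boundary $a=y^2$, we have $w=y^{1/2}$ and $\gap(\xx)\le2y^3$, while
\[
D_f(\vv,\xx)=f(\vv)-f(\xx)+\gap(\xx)\ge f(\vv)\ge\tfrac27y^{7/4}.
\]
Letting $y\to0$ shows that strong growth fails for every exponent above $7/12$. The theorems of \cite{WPP25a,WPP25b} therefore certify at best the order $t^{-12/5}$ through strong growth and $t^{-2}$ through weak growth. Theorem~\ref{thm:weak} gives $\cO(t^{-14/5})$, for instance with $\eta_t=\frac3{t+3}$.
\end{example}

\section{Lower bounds}\label{sec.lower}

All instances in this section have the strong growth property, and all bounds concern $\subopt$. They therefore apply to weak growth and to $\primaldual$ as well.

\subsection{Slowly varying step-sizes}

\begin{theorem}[A planar instance]\label{thm:plane}
Let $r\in\,]0,1[$ and $q:=2/r$, and let
\[
\cC=\Big\{(y,a):\frac{|y|^q}q\le a\le\frac1q\Big\},\qquad f(y,a)=\frac{y^2}2+a.
\]
Then $(\cC,f)$ has the strong $(8,r)$-growth property. Suppose that $\eta_t\in\,]0,1]$ is non-increasing, $\eta_t\to0$, and $\eta_{t+1}/\eta_t\to1$. Then there is $\bar y>0$ such that, from every starting point $(y_0,a_0)\in\cC$ with $0<|y_0|\le\bar y$,
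\[
\inf_{t\in\N}\ \frac{\subopt_t}{\eta_t^{\,p}}>0.
\]
\end{theorem}

\begin{proof}
The minimum of $f$ on $\cC$ is $0$. Let $b:=1/(q-1)\in\,]0,1[$. At $\xx=(y,a)$, the unique oracle answer is $\vv=(-\sign(y)w,\,w^q/q)$ with $w:=|y|^b\in[|y|,1]$. Hence $\gap(\xx)=y^2+a+(1-1/q)w^q\ge w^q/2$, and
\[
D_f(\xx+\eta(\vv-\xx),\xx)=\frac{\eta^2}2(|y|+w)^2\le2\eta^2w^2\le4\eta^2\gap(\xx)^r.
\]
This is the growth property.

Write $\xx^{(t)}=(y_t,a_t)$, $w_t:=|y_t|^b$, and $s_t:=|y_t|^{1-b}$. Then $|y_t|=w_ts_t$, $w_t^{1-b}=s_t^b$, and $w_t^q=s_t^p$. The update of Algorithm~\ref{alg:fw} becomes
\begin{equation}\label{eq.dynamics}
s_{t+1}=s_t^{\,b}\,|u_t|^{1-b},\qquad a_{t+1}=(1-\eta_t)a_t+\eta_t\frac{s_t^p}{q},\qquad\text{where }u_t:=\eta_t-(1-\eta_t)s_t.
\end{equation}

Let $\alpha:=\max\{b,1-b\}$ and $\beta:=(1+\alpha)/2$, so that $\alpha<\beta<1$. We claim that $s_t\le\beta\eta_t$ for all $t$ if $|y_0|$ is small enough. Choose $t_0$ such that $\alpha\eta_t(1+\eta_t)\le\beta\eta_{t+1}$ for all $t\ge t_0$. The numbers $s_0,\dots,s_{t_0}$ depend continuously on $|y_0|$ and vanish when $y_0=0$. So there is $\bar y>0$ such that the claim holds for $t\le t_0$ whenever $|y_0|\le\bar y$. If the claim holds at some $t\ge t_0$, then $u_t>0$, and the weighted inequality of arithmetic and geometric means gives
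\[
s_{t+1}\le\alpha(s_t+u_t)=\alpha\eta_t(1+s_t)\le\alpha\eta_t(1+\eta_t)\le\beta\eta_{t+1}.
\]
The claim follows by induction.

By the claim, $u_t\ge(1-\beta)\eta_t$ for all $t$, and so $s_{t+1}\ge\min\{s_t,(1-\beta)\eta_t\}$. Since $\eta_t$ is non-increasing, induction gives $s_t\ge c\eta_t$ with $c:=\min\{s_0,1-\beta\}>0$. A second induction, using the update of $a_t$ in \eqref{eq.dynamics}, gives $a_t\ge\min\{a_0,c^p/q\}\,\eta_t^p$. This finishes the proof, since $a_0>0$ and $\subopt_t\ge a_t$.
\end{proof}

By \eqref{eq.ratio}, the theorem applies to every step-size \eqref{eq.adaptive} with A1, A2, and $g(t)=o(t)$. If also $\sup g>p$, then Theorem~\ref{thm:strong}(a) shows that $\subopt_t=\Theta((g(t)/t)^p)$ on this instance. In particular, no analysis can remove the factor $\log^p t$ for the log-adaptive step-size.

\subsection{Arbitrary step-sizes}

The simplex instance of \cite{Jaggi13,Lan13} shows that $t^{-1}$ is optimal for $r=0$. To obtain growth with $r>0$, we add an apex to the simplex and place the minimizer there. For $n\ge2$ and $\xx\in\R^n$, let $\sigma(\xx):=\sum_ix_i$ and
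\[
\cP_n:=\{\xx\in\R^n:\xx\ge0,\ \sigma(\xx)\le1\},\qquad
f_n(\xx):=\frac{\|\xx\|_2^2}{2}-\frac{\sigma(\xx)^2}{2n}+\frac{\sigma(\xx)}{2n}.
\]
On these instances, \fw{} starts at the unit vector $\ee_1$ and the oracle returns vertices of $\cP_n$. Given step-sizes $(\eta_t)$, define
\begin{equation}\label{eq.nu}
\nu_0:=1,\qquad\nu_{t+1}:=(1-\eta_t)^2\nu_t+\eta_t^2.
\end{equation}

\begin{lemma}[Simplex with an apex]\label{lem:apex}
Let $\lambda>0$ and consider the instance $(\cP_n,\lambda f_n)$.
\begin{enumerate}
\item[(a)] It has the strong $(2\lambda^{1-r}(4n)^r,r)$-growth property for every $r\in[0,1]$, and $\gap_0=\lambda$.
\item[(b)] For $t\le n-1$, we have $\subopt_t=\lambda\nu_t/2$ and $\nu_t\ge1/(t+1)$.
\item[(c)] For $t\ge n-1$, we have $\subopt_t\ge\frac{\lambda}{2n}\prod_{i=n-1}^{t-1}(1-\eta_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, we may assume that $\lambda=1$. The Hessian of $f_n$ is the orthogonal projector $Q=I-\frac1n\mathbf 1\mathbf 1^\top$, and $f_n(\xx)=\frac12\xx^\top Q\xx+\frac{\sigma(\xx)}{2n}$. Hence the origin is the minimizer, and
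\[
\subopt(\xx)=f_n(\xx)\ge\frac{\sigma(\xx)}{2n},\qquad\partial_if_n(\xx)=x_i-\frac{\sigma(\xx)}n+\frac1{2n}.
\]

(a) Let $\vv$ be an oracle answer at $\xx$ and $K:=(\vv-\xx)^\top Q(\vv-\xx)$. Then $D_f(\xx+\eta(\vv-\xx),\xx)=K\eta^2/2$ and $K\le\|\vv-\xx\|_2^2\le2$. If $\sigma(\xx)<1/2$, all partial derivatives are positive, so $\vv=0$ and $K=\xx^\top Q\xx\le\gap(\xx)$. If $\sigma(\xx)\ge1/2$, then $\gap(\xx)\ge\subopt(\xx)\ge\frac1{4n}$. In both cases,
\[
K\le2\min\{1,4n\,\gap(\xx)\}\le2(4n)^r\gap(\xx)^r.
\]
At $\ee_1$, the vertex $\ee_2$ is an oracle answer, so $\gap_0=\partial_1f_n(\ee_1)-\partial_2f_n(\ee_1)=1$.

(b) Suppose that $\sigma(\xx)=1$ and that $\xx$ has a zero coordinate. The smallest partial derivative is then $-\frac1{2n}<0$, and it is attained exactly at the zero coordinates. So the oracle returns a vertex $\ee_i$ with $x_i=0$. By induction, for $t\le n-1$, the iterate $\xx^{(t)}$ has at most $t+1$ non-zero coordinates, $\sigma(\xx^{(t)})=1$, and $\|\xx^{(t)}\|_2^2=\nu_t$. Thus $f_n(\xx^{(t)})=\nu_t/2$, and the Cauchy--Schwarz inequality gives $\nu_t\ge1/(t+1)$.

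(c) This follows from $\sigma(\xx^{(n-1)})=1$ and $\sigma(\xx^{(i+1)})\ge(1-\eta_i)\sigma(\xx^{(i)})$.
\end{proof}

\begin{theorem}[Optimality of the exponent]\label{thm:any}
Let $M>0$, $r\in[0,1[$, and $t\in\N_{\ge1}$. There is an instance in $\R^{t+1}$ with the strong $(M,r)$-growth property and $\gap_0\le M^p$ on which every step-size rule, open-loop or not, gives
\begin{equation}\label{eq.any}
\subopt_t=2(t+1)\nu_t\Big(\frac{M}{8(t+1)}\Big)^p\ge2\Big(\frac{M}{8(t+1)}\Big)^p.
\end{equation}
The last quantity also bounds $\subopt_i$ from below for every $i\le t$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:apex}(a) and (b) with $n=t+1$ and $\lambda=(M/2)^p(4n)^{1-p}\le M^p$. Since $rp=p-1$, we have $2\lambda^{1-r}(4n)^r=M$.
\end{proof}

So the sweep bounds in Theorems~\ref{thm:strong} and~\ref{thm:weak} are of optimal order in $t$. We finally ask what can be guaranteed at every iterate. For a fixed open-loop step-size, let $W_t(r)$ be the supremum of $\subopt_t$ over all runs of Algorithm~\ref{alg:fw}, in any dimension, on instances with the strong $(1,r)$-growth property and $\gap_0\le1$.

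\begin{theorem}[Price of adaptivity]\label{thm:price}
Let $\omega\colon\N\to\R_{\ge1}$ be non-decreasing.
\begin{enumerate}
\item[(a)] An open-loop step-size with $W_t(r)=\cO(\omega(t)\,t^{-1/(1-r)})$ for every $r\in[0,1[$ exists if and only if $\omega$ is unbounded. The implied constants may depend on $r$.
\item[(b)] Suppose that $\omega(t)=o(t)$ and that an open-loop step-size satisfies $W_t(r_0)=\cO(\omega(t)\,t^{-1/(1-r_0)})$ for one $r_0\in[0,1[$. Then there are $n\ge2$ and $k>0$ such that, for every $\lambda>0$, the iterates on the instance $(\cP_n,\lambda f_n)$ satisfy
\[
\subopt_t\ge\frac{\lambda}{2n}\,t^{-k\omega(t)}\qquad\text{for all }t\ge n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (b). By \eqref{eq.any} with $M=1$ and $r=r_0$, there is $C\ge1$ such that $\nu_i\le C\omega(i)/i$ for all $i\ge1$. In particular, $\eta_i^2\le\nu_{i+1}\to0$. Choose $n\ge2$ such that $\eta_i\le1/2$ for all $i\ge n-1$.

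From \eqref{eq.nu} and $2\eta_i\nu_i\le\eta_i^2/2+2\nu_i^2$, we get
\[
\eta_i^2\le2(\nu_{i+1}-\nu_i)+4\nu_i^2.
\]
Fix $t\ge n$ and let $A:=C\omega(t)\ge1$. For integers $1\le T\le T'\le\min\{2T,t\}$, summing this inequality gives
\[
\sum_{i=T}^{T'-1}\eta_i^2\le\frac{2A}T+\frac{4A^2}T\le\frac{6A^2}T.
\]
The sum has at most $T$ terms, so $\sum_{i=T}^{T'-1}\eta_i\le3A$ by the Cauchy--Schwarz inequality. The set $\{1,\dots,t-1\}$ is covered by $\lceil\log_2t\rceil\le3\log t$ such blocks. Hence
\[
\sum_{i=1}^{t-1}\eta_i\le9C\omega(t)\log t.
\]
Since $1-\eta\ge\exp(-2\eta)$ for $\eta\in[0,1/2]$, Lemma~\ref{lem:apex}(c) proves (b) with $k=18C$.

For (a), suppose first that $\omega$ is bounded and that such a step-size exists. Take $n$ and $k$ from (b) with $r_0=0$, and choose $r<1$ with $1/(1-r)>k\sup\omega$. For small $\lambda>0$, the instance $(\cP_n,\lambda f_n)$ has the strong $(1,r)$-growth property and $\gap_0\le1$, by Lemma~\ref{lem:apex}(a). Then (b) gives $W_t(r)=\Omega(t^{-k\sup\omega})$, a contradiction.

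If $\omega$ is unbounded, use \eqref{eq.adaptive} with $g:=2+\log\omega$, which satisfies A1. Given $r$, apply Theorem~\ref{thm:strong}(a) with $M=1$, $\delta=1/2$, and $S$ such that $g(S)\ge2p$. By \eqref{eq.rec}, $\primaldual_S\le\max\{\gap_0,1\}=1$ on every instance in the definition of $W_t(r)$. Hence, for $t\ge S$,
\[
W_t(r)\le\eta_{S-1}^{-g(S)/2}\Big(\frac{g(t)}{t}\Big)^p=\cO(\omega(t)\,t^{-p}).\qedhere
\]
\end{proof}

Part (b) also identifies a sense in which the log-adaptive step-size is optimal. It has $W_t(0)=\cO(\log(t)/t)$ by Theorem~\ref{thm:strong}(a), and it converges like $\exp(-\Omega(\log^2t))$ under strong $(M,1)$-growth by Theorem~\ref{thm:one}(a). Every open-loop step-size with the first guarantee has $\subopt_t\ge\exp(-\cO(\log^2t))$ on some fixed instance with strong $(M,1)$-growth.

\section{Discussion}\label{sec.discussion}

Open-loop step-sizes attain the worst-case order of line-search for all growth exponents at once, under strong growth and under weak growth. The $t^{-2}$ barrier disappears once \fw{} stops at exact minimizers. The polylogarithmic loss can be lowered to any unbounded factor if every iterate has to be good, and it can be eliminated if \fw{} may return its latest checkpoint.

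Two questions remain. First, the sweep has worse constants than line-search: $p^{2p}$ replaces $p^p$ for $r<1$, and $M^2$ replaces $M$ in the exponent for $r=1$. We do not know how much of this is necessary. Second, Theorems~\ref{thm:any} and~\ref{thm:price}(a) concern guarantees that are uniform in the dimension, while Theorem~\ref{thm:plane} concerns slowly varying step-sizes. Our results do not decide whether an irregular open-loop step-size can attain $\cO(t^{-p})$ at every iterate, for all $r$, with a constant that depends on the individual instance.

\end{document}
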